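\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\om}{\bm{\omega}}
\newcommand{\g}{\bm{g}}
\newcommand{\h}{\bm{h}}
\newcommand{\M}{\bm{M}}
\newcommand{\Id}{\bm{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\db}{\overline{\delta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Distribution-aware $\ell_1$ Analysis Minimization for Arbitrary Operators: Sharp Worst-Case Sample Complexity}
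\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of a random analysis-sparse vector from Gaussian measurements by weighted $\ell_1$ analysis minimization. Takbiri and Daei bounded the expected number of measurements using the support probabilities and the expected signs. For coherent operators their bound can exceed $n-2$ in dimension $n$, whatever the weights. We prove a bound that uses the same statistics, is never larger, and remains effective at any coherence and condition number. It leads to weights that are found by convex optimization. For $p$ independent coefficients of density $\beta$, where $\beta\to0$ and $\beta=p^{-o(1)}$, these weights save at least $(1-o(1))\,p\log(1/\beta)/(2\log p)$ measurements for every invertible operator. In the worst case no weights do better, even in the constant. We also show that $o(p)$ measurements suffice for every invertible operator, with suitable weights, if and only if the expected sparsity is $o(\sqrt p)$. The upper bounds for optimized weights extend to redundant operators.
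\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{any} signals $\bm x\in\R^n$ met in compressed sensing become sparse after multiplication by an analysis operator $\Om=[\om_1,\dots,\om_p]^T\in\R^{p\times n}$ \cite{candes,nam}. Given $\bm y=\bm{Ax}$, where $\bm A\in\R^{m\times n}$ has independent standard Gaussian entries, one can try to recover $\bm x$ by solving
\begin{equation}
\mathsf P_{\Om,\bm v}:\quad\min_{\bm z\in\R^n}\ f_{\bm v}(\bm z):=\sum_{i=1}^p v_i|\om_i^T\bm z|\quad\text{s.t.}\quad\bm{Az}=\bm y .
\end{equation}
When $\bm x$ is random, the weights $v_i\ge0$ can be adapted to its law. Their quality is measured by the expected statistical dimension $\db(\bm v)$, which is the mean location of the phase transition in $m$. Since $n$ measurements always suffice, we call $n-\db(\bm v)$ the \emph{saving}.

Takbiri and Daei \cite{td} bounded $\db(\bm v)$ in terms of the Gram matrix of $\Om$ and the statistics
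\[
\beta_i=\PP\{\om_i^T\bm x\ne0\},\qquad \sigma_i=\E\sgn(\om_i^T\bm x),
\]
and chose the weights by minimizing their bound. For coherent operators this bound can lose almost the whole saving. For $\Om=\Id+\bm1\bm1^T$ it exceeds $n-2$ for all weights, although the true saving is of order $n$ (Section \ref{sec.ex}). We remove this loss and determine how much weighting can save for an arbitrary operator.

\subsection{Contributions, Prior Arts and Key Differences}
In \cite{diaz}, D\'iaz, Junca, Rinc\'on and Velasco introduced the expected statistical dimension and derived weights for $\Om=\Id$. In \cite{gkm}, Genzel, Kutyniok and M\"arz bounded the statistical dimension for general $\Om$ by clipping the coordinates of a Gaussian vector. The bound of \cite{td} is a weighted and averaged version of theirs. The bounds of \cite{daei,alw} involve condition numbers.

For invertible $\Om$, the problem is equivalent to sparse regression with a correlated Gaussian design. In \cite{kkmr}, Kelner, Koehler, Meka and Rohatgi showed that diagonal rescaling repairs the Lasso when the covariance has few latent factors or few outlying eigenvalues. In \cite{cms}, Chandrasekaran, Meka and Stavropoulos treated arbitrary designs with a random support. Their sample size is polynomial in the sparsity and in $\log p$. However, they bound a prediction error, use a non-diagonal change of basis, and retain a doubly logarithmic dependence on the condition number. We ask for exact recovery by weights alone.

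Our results are as follows.
\begin{itemize}
\item Theorem \ref{thm.main} bounds $\db(\bm v)$ for every $\Om$ and $\bm v$, and contains the bound of \cite{td} as a special case.
\item Theorem \ref{thm.weights} constructs weights whose guaranteed saving depends on $\Om$ only through the ranks of its sets of rows.
\item Theorem \ref{thm.sparse} gives $\inf_{\bm v}\db(\bm v)\le Cp\|\bm\beta\|_2^{1/2}$ for every invertible $\Om$.
\item Theorem \ref{thm.lower} is a lower bound valid for all weights. Together with the upper bounds, it gives the exact constant and the $\sqrt p$ threshold stated in the abstract (Corollary \ref{cor.law}).
\end{itemize}

Several ingredients are borrowed. The clipped certificate is from \cite{gkm}. Lemma \ref{lem.comp} is a variant of the contraction principle \cite{lt} for biased variables. Combining contraction with a normalization of leverage scores goes back to Talagrand \cite{tal} and Cohen and Peng \cite{cp}. Our normalizations are regularized versions of those of Barthe \cite{barthe} and Forster \cite{forster}, which were applied to $\ell_1$ regression with random corruptions in \cite{dpt}. The certificate in Theorem \ref{thm.sparse} extends that of Fuchs \cite{fuchs}. Collisions inside ill-conditioned blocks were used for a different lower bound in \cite{cms}.

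\subsection{Outline}
Section \ref{sec.geo} recalls the geometry and fixes the signal models. Section \ref{sec.main} states the results, Section \ref{sec.ex} compares the two bounds on explicit operators, and Section \ref{sec.con} concludes. The proofs are in the Appendix.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\odot$ for the entrywise product. The matrix $\Om_T$ consists of the rows indexed by $T$. We set $a_+=\max\{a,0\}$ and $\clip_a(z)=\sgn(z)\min\{|z|,a\}$. The vector $\g\sim\mathcal N(\bm0,\Id_n)$ is independent of $\bm x$, and $Z\sim\mathcal N(0,1)$. Logarithms are natural, and $C$ denotes absolute constants. Finally, $\bm s=\sgn(\Om\bm x)$, $\cS=\{i:s_i\neq0\}$ and $\alpha_i=1-\beta_i$. We assume that $\om_i\ne\bm0$ and $\beta_i>0$ for all $i$.

\section{Convex Geometry}\label{sec.geo}
\subsection{Descent Cones}
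Put $\phi_{\pm1}(y)=\pm y$ and $\phi_0(y)=|y|$. The directional derivative and the descent cone of $f_{\bm v}$ at $\bm x$ are
\[
f'(\h)=\sum_i v_i\phi_{s_i}(\om_i^T\h),\qquad \cD=\{\h:f'(\h)\le0\}.
\]
The polar cone $\cD^\circ$ is generated by
\begin{equation}\label{eq.sub}
\partial f_{\bm v}(\bm x)=\{\Om^T\bm u:\ u_i=v_is_i\text{ for }i\in\cS,\ \ |u_i|\le v_i\text{ for all }i\}.
\end{equation}

\subsection{Statistical Dimension}
With $\mathcal P_{\cD}$ the Euclidean projection onto $\cD$, define
\[
\delta(\cD)=\E_{\g}\|\mathcal P_{\cD}(\g)\|^2=\E_{\g}\,{\rm dist}^2(\g,\cD^\circ),\qquad \db(\bm v)=\E_{\bm x}\delta(\cD).
\]
By \cite[Theorem II]{almt}, $\mathsf P_{\Om,\bm v}$ recovers a fixed $\bm x$ with probability at least $1-\epsilon$ if $m\ge\delta(\cD)+\sqrt{8n\log(4/\epsilon)}$. It does so with probability at most $\epsilon$ if $m\le\delta(\cD)-\sqrt{8n\log(4/\epsilon)}$.

The cone $\cD$ is the orthogonal sum of ${\rm null}(\Om)$ and a cone in the row space. Restricting to the row space therefore leaves the saving unchanged. From now on we assume $\rank\Om=n\le p$.

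\subsection{Signal Models and the Earlier Bound}
We use two models.
\begin{itemize}
\item \emph{Model I.} The signs $s_i$ are independent. We put $q_i=(\beta_i+|\sigma_i|)/2=\max_\pm\PP\{s_i=\pm1\}$ and $\cS'=\cS$.
\item \emph{Model II.} We have $\cS\subseteq\cS'$, where $\cS'$ contains each index independently. Here $\beta_i$ denotes $\PP\{i\in\cS'\}$, and $q_i=\beta_i$. The signs are arbitrary.
\end{itemize}
Model II accommodates redundant operators. It covers signals generated by choosing rows independently at random and then taking any vector in their null space. In both models we set
\[
\gamma_i=(1-2q_i)_+,\qquad J_i=-\tfrac12\log(1-\gamma_i^2).
\]

Let $\rho_{ij}=\om_i^T\om_j/(\|\om_i\|\|\om_j\|)$ and $k(a,b)=\E[\clip_a(Z)\clip_b(Z)]$. The argument of \cite{td} gives
\begin{align}
\db(\bm v)&\le U_0(\bm v):=n-\sup_{t>0}\frac{\big(\sum_i\alpha_i\|\om_i\|\erf(tv_i/\sqrt2)\big)^2}{F(t)},\label{eq.old}\\
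F(t)&=t^2\,\E\|\Om^T(\bm v\odot\bm s)\|^2+\sum_{i,j}\PP\{i,j\notin\cS\}\|\om_i\|\|\om_j\|\rho_{ij}^2\,k(tv_i,tv_j).\nonumber
\end{align}
Theorem 3 of \cite{td} writes the pair moments in $F$ as products of marginals, which presupposes independence of distinct coordinates. We therefore compare with \eqref{eq.old} under Model I, where it is a function of $\Om$, $\bm v$, $\bm\beta$ and $\bm\sigma$.

\section{Main Results}\label{sec.main}
\subsection{Expected Sample Complexity}
The idea is to divide each coordinate between two tasks. A fraction $1-\theta_i$ goes to the clipped certificate. The remaining fraction cancels the error of that certificate in the directions where $\Om$ is large.

Fix $\bm v\in\R_+^p$ and choose
\begin{itemize}
\item $\bm\theta\in[0,1]^p$, with $\theta_i=0$ whenever $\gamma_i=0$;
\item $\bm c\in\R_+^p$, with $c_i=0$ whenever $\theta_iv_i=0$;
\item a matrix $\bm B\in\R^{p\times n}$ with nonzero rows $\bm b_i^T$.
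\end{itemize}
Put
\[
\M=\Big(\Id+\sum_ic_i\om_i\om_i^T\Big)^{-1},\qquad a_i=\frac{c_i}{\theta_i\gamma_iv_i}\quad\text{for }c_i>0 .
\]
For $q_i<1/2$, let $\eta_i$ take each of the values $\pm2(1-q_i)$ with probability $q_i$, and the value $0$ otherwise. Given $\g$, let $\xi_1,\dots,\xi_p$ be independent with the mixture laws
\[
\xi_i\sim\begin{cases}v_is_i+1_{s_i=0}\clip_{v_i}(\bm b_i^T\g)&\text{with probability }1-\theta_i,\\ v_i\eta_i&\text{with probability }\theta_i.\end{cases}
\]

\begin{lem}\label{lem.master}
Assume Model I, or assume Model II with $\theta_i=1$ whenever $v_i>0$. Let $\bm r=\g-\Om^T\bm\xi$ and $Y_i=a_i\om_i^T\M\bm r$. For every $\zeta>0$,
\begin{equation}\label{eq.master}
\db(\bm v)\le\E\|\M\bm r\|^2+2e^{-\zeta}\sum_{i:\,c_i>0}\E\big[\|\g\|^2\cosh(\zeta Y_i)\big].
\end{equation}
\end{lem}
The proof is in Appendix \ref{app.master}. Evaluating the first term and bounding the second gives our general bound.

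\begin{thm}\label{thm.main}
Under Model I, for all $\Om$ and $\bm v$ and all $\bm\theta,\bm c,\bm B$ as above,
\begin{align}
\db(\bm v)\le{}&\tr\M^2-2\sum_i(1-\theta_i)\alpha_i\erf\Big(\frac{v_i}{\sqrt2\|\bm b_i\|}\Big)\bm b_i^T\M^2\om_i+\sum_{i,j}K_{ij}\,\om_i^T\M^2\om_j\nonumber\\
&+2p(n+1)\exp\Big(-\frac{(1-\mu)_+^2}{4\nu^2}\Big).\label{eq.main}
\end{align}
The last term is omitted if $\bm c=\bm0$. With $C_{ij}=\E[\clip_{v_i}(\bm b_i^T\g)\clip_{v_j}(\bm b_j^T\g)]$, and $\bm W_i$ the $i$th row of $\bm W=\Om\M\Om^T$, the parameters are
\begin{align*}
K_{ij}&=(1-\theta_i)(1-\theta_j)(v_iv_j\sigma_i\sigma_j+\alpha_i\alpha_jC_{ij})\qquad(i\ne j),\\
K_{ii}&=(1-\theta_i)(\beta_iv_i^2+\alpha_iC_{ii})+8\theta_iq_i(1-q_i)^2v_i^2,\\
\mu&=\max_{i:\,c_i>0}a_i\Big|\sum_jW_{ij}(1-\theta_j)\sigma_jv_j\Big|,\\
\nu^2&=\max_{i:\,c_i>0}a_i^2\Big[\big(\|\M\om_i\|+\|\bm B\|\|\bm W_i\|\big)^2+4\|\bm v\odot\bm W_i\|^2\Big].
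\end{align*}
\end{thm}
The proof is in Appendix \ref{app.main}.

\begin{rem}[Special case]
Take $\bm\theta=\bm c=\bm0$ and $\bm b_i=\lambda\om_i/\|\om_i\|$. Replace $\bm v$ by $\lambda t\bm v$, which does not change $\db$. By \cite[Lemma 6.12]{gkm}, $|C_{ij}|\le\lambda^2|\rho_{ij}|k(tv_i,tv_j)$. Inserting this and optimizing over $\lambda$ and $t$ turns \eqref{eq.main} into \eqref{eq.old}. So the optimized bound \eqref{eq.main} is never larger than $U_0(\bm v)$, and it uses the same statistics of $\bm x$. In this special case the proof needs only pairwise independence.
\end{rem}

\subsection{Near-optimal Weights}
For $0<\epsilon<1/2$, put $w_i=J_i\min\{1,2\epsilon^2J_i/\gamma_i^2\}$, with $w_i=0$ if $\gamma_i=0$. Since $2J_i\ge\gamma_i^2$, we have $w_i\ge\epsilon^2J_i$. Moreover, $w_i=J_i$ once $J_i\ge1/(2\epsilon^2)$. For $\bm u\in\R_+^p$ define
\[
R_{\Om}(\bm u)=\min_{T\subseteq\{1,\dots,p\}}\Big\{\rank\Om_T+\sum_{i\notin T}u_i\Big\}.
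\]
If every $n$ rows are linearly independent, this equals $\min\{n,\sum_i\min(1,u_i)\}$.

Let $\mathcal I=\{i:\gamma_i>0\}$. Let $\mathcal Q\subset\R^{\mathcal I}$ be the convex hull of the indicator vectors of the linearly independent sets of rows in $\mathcal I$.

\begin{algorithm}[ht]
\caption{Weights from $\Om,\bm\beta,\bm\sigma$ and the parameters $\epsilon,\zeta$}\label{alg}
\begin{algorithmic}[1]
\State Choose $\bm\tau$ in the interior of $\mathcal Q$ with $\tau_i\le w_i/\zeta$ and with $\sum_i\tau_i$ nearly maximal.
\State Minimize the convex function $\Phi(\bm z)=\log\det\big(\Id+\sum_{i\in\mathcal I}e^{z_i}\om_i\om_i^T\big)-\bm\tau^T\bm z$, and set $c_i=e^{z_i}$.
\State Output $v_i=\sqrt{c_i\tau_i}/\gamma_i$ for $i\in\mathcal I$, and $v_i=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm.weights}
Assume Model I or II, and let $\Om$ be arbitrary, $0<\epsilon<1/2$ and $\zeta>0$. In Algorithm \ref{alg}, $\sum_i\tau_i$ can be taken arbitrarily close to $R_{\Om}(\bm w/\zeta)$, and $\Phi$ attains its minimum. The output satisfies
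\begin{equation}\label{eq.weights}
\db(\bm v)\le n-(1-\epsilon)\sum_i\tau_i+2p(n+\zeta)e^{-(1-2\epsilon)\zeta}.
\end{equation}
In particular, for $p\ge2$,
\begin{equation}\label{eq.simple}
\inf_{\bm v}\db(\bm v)\le n+1-\frac34R_{\Om}\Big(\frac{\bm J}{96\log 2p}\Big).
\end{equation}
\end{thm}
The proof is in Appendix \ref{app.weights}. If the $q_i$ are bounded away from $1/2$ from below, the saving is at least of order $n/\log p$, up to the additive $1$ in \eqref{eq.simple}. For sparser signals, different weights save almost all measurements.

\begin{thm}\label{thm.sparse}
Assume Model I or II. For every $\Om$ and every set $T$ of linearly independent rows, there are weights with
\[
\db(\bm v)\le n-|T|+C|T|\,\|\bm\beta_T\|^{1/2}.
\]
In particular, if $\Om$ is invertible and $\beta_i=k/p$ for all $i$, then $\inf_{\bm v}\db(\bm v)\le Ck^{1/2}p^{3/4}$.
\end{thm}
The proof is in Appendix \ref{app.sparse}. For $k=o(\sqrt p)$, Markov's inequality and \cite[Theorem II]{almt} then give exact recovery from $o(p)$ measurements with probability $1-o(1)$.

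\subsection{Sharpness}
Consider Model I with $\beta_i=\beta$, $\sigma_i=\sigma$ and $q=(\beta+|\sigma|)/2<1/2$, so that $J=-\frac12\log(4q(1-q))$. The worst-case sample complexity under optimal weighting is
\[
\Delta_p=\sup_{\Om\in\R^{p\times p}\ \text{invertible}}\ \inf_{\bm v\in\R^p_+}\ \db(\bm v).
\]

\begin{thm}\label{thm.lower}
Let $3\le b\le p$ be odd, and let $\pi_b=q\,e^{-(b-1)J}/(2b^2)$. Then
\begin{equation}\label{eq.lower}
\Delta_p\ge(b-1)\sum_{j=1}^{\lfloor p/b\rfloor}\big(1-(1-\pi_b)^j\big)\ge p-\frac pb-b-\frac b{\pi_b}.
\end{equation}
\end{thm}

\begin{cor}\label{cor.law}
Let $p\to\infty$, with $\beta$ and $\sigma$ allowed to depend on $p$.
\begin{enumerate}
\item[(a)] $\Delta_p=o(p)$ if and only if $\beta p=o(\sqrt p)$.
\item[(b)] Let $a=\log(1/\beta)/\log p$. If $\beta\to0$ and $\limsup a<1/2$, then
\[
(1-o(1))\frac a2\le1-\frac{\Delta_p}p\le(1+o(1))\frac a{2-3a}.
\]
In particular, if $\beta\to0$ and $\beta=p^{-o(1)}$, then
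\[
\Delta_p=p-(1+o(1))\,\frac{p\log(1/\beta)}{2\log p}.
\]
\item[(c)] For fixed $\beta$ and $\sigma$, we have $(\frac1{128}-o(1))\,pJ/\log p\le p-\Delta_p\le(1+o(1))\,pJ/\log p$.
\end{enumerate}
The lower bounds on the saving in (b) and (c) are achieved by Algorithm \ref{alg}.
\end{cor}
Both statements are proved in Appendix \ref{app.lower}.

\section{Examples}\label{sec.ex}
Even for constant weights, the gain of Theorem \ref{thm.main} over \eqref{eq.old} can be of order $n$. Let
\[
\psi(\beta)=\min_{t>0}\big\{\beta(1+t^2)+(1-\beta)\E(|Z|-t)_+^2\big\}
\]
be the usual $\ell_1$ phase transition curve \cite{almt}.

\begin{prop}\label{prop.ex}
Assume Model I.
\begin{enumerate}
\item[(a)] If $|\rho_{ij}|\ge\rho>0$ for all $i,j$, then $U_0(\bm v)\ge n-\rho^{-2}$ for all weights.
\item[(b)] Fix $\beta_i=\beta\in(0,1)$ and $\sigma_i=0$. Let $\Om=\bm O+\bm L\in\R^{p\times p}$ with $\bm O$ orthogonal. Suppose that the orthogonal projection $\bm P$ onto the range of $\bm L$ satisfies $\max_iP_{ii}=o(1/\log p)$. Then $\db(\bm1)\le p\psi(\beta)+o(p)$, regardless of $\|\bm L\|$.
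\end{enumerate}
\end{prop}
The proof is in Appendix \ref{app.ex}. For $\Om=\Id+\bm1\bm1^T$ we have $\rho=(p+2)/(p+3)$ and $P_{ii}=1/p$. Thus \eqref{eq.old} exceeds $p-2$ for all weights, while Theorem \ref{thm.main} gives the rate of an orthonormal basis.

\section{Conclusion}\label{sec.con}
We strengthened the bound of \cite{td} and obtained weights whose guarantees involve neither coherence nor conditioning. For invertible operators we determined the worst-case saving asymptotically when $\beta\to0$ and $\beta=p^{-o(1)}$. We also located the sparsity threshold for $o(p)$ measurements.

Three questions remain open. The first is the exact constant for fixed $\beta$. The second is the order of $\Delta_p$ below the $\sqrt p$ threshold. The third is whether the weights of Theorem \ref{thm.sparse}, which come from a fixed point theorem, can be computed efficiently.

\appendix
\subsection{Proof of Lemma \ref{lem.master}}\label{app.master}
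We first treat one coordinate.

\begin{lem}\label{lem.comp}
Let $0<q<1/2$ and $\gamma=1-2q$. Let $\eta$ equal each of $\pm(1+\gamma)$ with probability $q$, and $0$ otherwise. Let $A$ and $y$ be bounded real functions on a set. If $s\in\{-1,0,1\}$ satisfies $\PP\{s=1\}\le q$ and $\PP\{s=-1\}\le q$, then
\[
\E\sup\,[A-\phi_s(y)]\le\E\sup\,[A-\gamma|y|-\eta y].
\]
The same holds with $\chi|y|$ in place of $\phi_s(y)$, where $\chi=-1$ with probability $q$ and $\chi=1$ otherwise.
\end{lem}
\begin{proof}
Since $\phi_0\ge\phi_{\pm1}$, we may assume that $\PP\{s=1\}=\PP\{s=-1\}=q$. Choose any point of the set for each value of $s$, and let $y_+,y_0,y_-$ be the values of $y$ at these points. Then
\begin{align*}
\E[\gamma|y_s|-\phi_s(y_s)]&=q(y_--y_+)+q\gamma(|y_+|+|y_-|-2|y_0|)\\
&\le q\big(|y_+-y_-|+\gamma|y_+-y_0|+\gamma|y_--y_0|\big)=:G .
\end{align*}
As $\eta$ is symmetric, it suffices to couple $\eta$ with $s$ so that $\E[\eta y_s]=G$. Both $G$ and the law of $y_s$ are symmetric in $y_+$ and $y_-$, so assume $y_+\ge y_-$.

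If $y_-\le y_0\le y_+$, take $\eta=(1+\gamma)s$. If $y_0>y_+$, let $\eta=-(1+\gamma)$ exactly when $s=-1$, and let $\eta$ and $s$ be independent given $s\ne-1$. Then $\E[\eta\mid s]=2q$ for $s\neq-1$, and
\[
\E[\eta y_s]=q\big[(1-\gamma)y_++2\gamma y_0-(1+\gamma)y_-\big]=G.
\]
The case $y_0<y_-$ follows by changing the signs of $y$ and $\eta$.

For the second statement, we have
\[
\E[(\gamma-\chi)|y_\chi|]=2q(1-q)(|y_-|-|y_+|)\le2q(1-q)|y_+-y_-|.
\]
Letting $\eta=-(1+\gamma)$ exactly when $\chi=-1$ gives $\E[\eta y_\chi]=2q(1-q)(y_+-y_-)$. Replace $\eta$ by $-\eta$ if necessary.
\end{proof}

Now fix $\g$, and put
\[
N(\h)=\sum_i\theta_i\gamma_iv_i|\om_i^T\h|,\qquad\mathcal H=\{\h:\|\h\|\le\|\g\|,\ 2N(\h)\le\zeta\|\g\|^2\}.
\]
We claim that
\begin{equation}\label{eq.trunc}
\|\mathcal P_{\cD}(\g)\|^2\le\sup_{\h\in\mathcal H}\big[2\g^T\h-\|\h\|^2-2f'(\h)+2N(\h)/\zeta\big].
\end{equation}
Let $\h^*=\mathcal P_{\cD}(\g)$, so that $\g^T\h^*=\|\h^*\|^2\le\|\g\|^2$ and $f'(\h^*)\le0$. If $\h^*\in\mathcal H$, take $\h=\h^*$. Otherwise take $\h=u\h^*$, with $u\in(0,1)$ chosen so that $2N(\h)=\zeta\|\g\|^2$. The last term in the bracket is then $\|\g\|^2$, and the other terms have a nonnegative sum. This proves \eqref{eq.trunc}.

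Next we replace the terms of $f'$ one at a time, conditioning on all other coordinates. For $v_i>0$, write the bracket as $A-\phi_{s_i}(y)$ with $y=2v_i\om_i^T\h$. In Model I we use
\[
A-\phi_{s_i}(y)=(1-\theta_i)\big[A-\theta_i\gamma_i|y|-\phi_{s_i}(y)\big]+\theta_i\big[A+(1-\theta_i)\gamma_i|y|-\phi_{s_i}(y)\big]
\]
and take the two suprema separately. In the first we use $\phi_{s_i}(y)\ge(s_i+1_{s_i=0}z)y$ with $z=\clip_{v_i}(\bm b_i^T\g)/v_i\in[-1,1]$. In the second, if $\theta_i>0$, we use Lemma \ref{lem.comp}. The result is
\[
\E\sup[A-\phi_{s_i}(y)]\le\E\sup[A-\theta_i\gamma_i|y|-\xi_iy/v_i].
\]
In Model II we first bound $\phi_{s_i}(y)\ge\chi_i|y|$ for all $i$, where $\chi_i=-1$ on $\cS'$ and $\chi_i=1$ elsewhere. The $\chi_i$ are independent, and the second part of Lemma \ref{lem.comp} gives the same replacement. In both cases,
\[
\E_{\bm x}\|\mathcal P_{\cD}(\g)\|^2\le\E_{\bm\xi}\sup_{\h\in\mathcal H}\big[2\bm r^T\h-\|\h\|^2-2(1-1/\zeta)N(\h)\big].
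\]

If $\bm c=\bm0$, the choice $\zeta=1$ bounds the supremum by $\|\bm r\|^2$, which proves the lemma. Otherwise let $Y=\max_i|Y_i|$. The identity $\bm r=\M\bm r+\sum_ic_i\om_i\om_i^T\M\bm r$ gives $\bm r^T\h\le(\M\bm r)^T\h+YN(\h)$. Hence the supremum is at most
\[
\|\M\bm r\|^2+\|\g\|^2(\zeta Y-\zeta+1)_+\le\|\M\bm r\|^2+\|\g\|^2e^{\zeta Y-\zeta}.
\]
Finally use $e^{\zeta Y}\le2\sum_i\cosh(\zeta Y_i)$ and average over $\g$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm.main}}\label{app.main}
Gaussian integration by parts gives
\[
\E[\xi_i\g]=(1-\theta_i)\alpha_i\erf\big(v_i/(\sqrt2\|\bm b_i\|)\big)\bm b_i .
\]
Conditional independence and the oddness of $\clip$ give $\E[\xi_i\xi_j]=K_{ij}$. So the first line of \eqref{eq.main} equals $\E\|\M\bm r\|^2$.

We have $Y_i=a_i(\om_i^T\M\g-\sum_jW_{ij}\xi_j)$ and $|\E Y_i|\le\mu$. Given $\g$, the $\xi_j$ are independent and $|\xi_j|\le2v_j$. The function $\g\mapsto\E[Y_i\mid\g]$ is Lipschitz with constant $a_i(\|\M\om_i\|+\|\bm B\|\|\bm W_i\|)$. We apply Hoeffding's lemma conditionally on $\g$. We then use the Gaussian bound $\E e^{u(X-\E X)}\le e^{u^2L^2/2}$ for $L$-Lipschitz functions $X$ of $\g$ \cite{blm}. This yields $\E e^{uY_i}\le e^{|u|\mu+u^2\nu^2/2}$ for all real $u$.

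By Cauchy--Schwarz and $\E\|\g\|^4\le(n+1)^2$, the second term of \eqref{eq.master} is at most $2p(n+1)e^{-\zeta(1-\mu)+\zeta^2\nu^2}$. If $\mu<1$, take $\zeta=(1-\mu)/(2\nu^2)$. If $\mu\ge1$, the right side of \eqref{eq.main} exceeds $n$ and there is nothing to prove.\hfill$\square$

\subsection{Proof of Theorem \ref{thm.weights}}\label{app.weights}
Edmonds' theorem \cite{edmonds} states that, for $\bm u\ge\bm0$, the maximum of $\sum_i\tau_i$ over points $\bm\tau\le\bm u$ of the independence polytope of a matroid is $\min_T\{\rank T+\sum_{i\notin T}u_i\}$. For $\mathcal Q$ and $\bm u=\bm w/\zeta$ this is $R_{\Om}(\bm w/\zeta)$, because $w_i=0$ outside $\mathcal I$. Small positive vectors lie in the interior of $\mathcal Q$. Mixing a maximizer with such a vector shows that interior points approach the maximum.

By the Cauchy--Binet formula, the determinant in $\Phi$ equals $\sum_T\det(\Om_T\Om_T^T)\exp(\sum_{i\in T}z_i)$, summed over the independent sets $T\subseteq\mathcal I$. Hence $\Phi(\bm z)\ge\max_{\bm u\in\mathcal Q}(\bm u-\bm\tau)^T\bm z-\text{const}$. Since $\bm\tau$ is interior, $\Phi$ is coercive and has a minimizer. At the minimizer, $c_i\om_i^T\M\om_i=\tau_i$. The unit vectors $\bm u_i=\M^{1/2}\om_i/\|\M^{1/2}\om_i\|$ therefore satisfy
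\begin{equation}\label{eq.iso}
\sum_{i\in\mathcal I}\tau_i\bm u_i\bm u_i^T=\Id-\M\preceq\Id .
\end{equation}

Put $\lambda_i=\zeta\tau_i/\gamma_i$ and $t=(2\epsilon\zeta)^{-1/2}$. After multiplying all weights by $t\zeta$, we have $v_i=t\lambda_i/\|\M^{1/2}\om_i\|$. Apply Lemma \ref{lem.master} with $\theta_i=1$ on $\mathcal I$, and with $\theta_i=c_i=0$ elsewhere. Then $\xi_j=v_j\eta_j$ is independent of $\g$, and
\begin{equation}\label{eq.Y}
\zeta Y_i=t^{-1}\bm u_i^T\M^{1/2}\g-\sum_j(\bm u_i^T\bm u_j)\lambda_j\eta_j .
\end{equation}

We claim that, for $|u|\le1$,
\begin{equation}\label{eq.mgf}
\E e^{u\lambda_j\eta_j}-1\le u^2\epsilon^2\zeta\tau_j .
\end{equation}
Drop the index $j$ and let $\kappa=\zeta\tau/J\le\min\{1,2\epsilon^2J/\gamma^2\}$. The inequality $(1-\gamma)\log(1-\gamma)+(1+\gamma)\log(1+\gamma)\ge0$ is equivalent to $(1+\gamma)J/\gamma\le-\log(1-\gamma)$. Thus $(1+\gamma)\lambda\le-\kappa\log(1-\gamma)$. Since $\cosh(u'z)-1\le u'^2(\cosh z-1)$ for $|u'|\le1$,
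\begin{align*}
\E e^{u\lambda\eta}-1&=(1-\gamma)\big[\cosh(u(1+\gamma)\lambda)-1\big]\\
&\le u^2\kappa^2(1-\gamma)\big[\cosh\log(1-\gamma)-1\big]=\tfrac12u^2\kappa^2\gamma^2\le u^2\epsilon^2\kappa J .
\end{align*}
This is \eqref{eq.mgf}. Letting $u\to0$ also gives $\lambda_j^2\E\eta_j^2\le2\epsilon^2\zeta\tau_j$.

Using $\M\preceq\Id$ and the trace of \eqref{eq.iso}, we obtain
\[
\E\|\M\bm r\|^2\le\tr\M+t^2\sum_j\lambda_j^2\E\eta_j^2\le n-\sum_j\tau_j+\epsilon\sum_j\tau_j .
\]
By \eqref{eq.iso}, $\sum_j\tau_j(\bm u_i^T\bm u_j)^2\le1$. By \eqref{eq.mgf}, the sum in \eqref{eq.Y} thus has exponential moment at most $e^{\epsilon^2\zeta}$, with either sign. Also $\E[\|\g\|^2e^{\bm z^T\g}]=(n+\|\bm z\|^2)e^{\|\bm z\|^2/2}$, which we use with $\|\bm z\|^2\le t^{-2}=2\epsilon\zeta$. Therefore
\[
\E[\|\g\|^2\cosh(\zeta Y_i)]\le(n+\zeta)e^{(\epsilon+\epsilon^2)\zeta},
\]
and \eqref{eq.weights} follows.

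For \eqref{eq.simple}, take $\epsilon=1/4$ and $\zeta=6\log2p\le6p$. Then $w_i\ge J_i/16$, and the last term of \eqref{eq.weights} is at most $7/(4p)\le1$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm.sparse}}\label{app.sparse}
Set $v_i=0$ outside $T$ and restrict to the span of the rows in $T$. We may then assume that $\Om$ is invertible and $|T|=n=p$. Let $\bm d_j$ be the columns of $\bm D=\Om^{-1}$. By \eqref{eq.sub}, $\bm z\in\partial f_{\bm v}(\bm x)$ if and only if $\bm d_i^T\bm z=v_is_i$ on $\cS$ and $|\bm d_j^T\bm z|\le v_j$ for all $j$.

We need a metric that spreads out both the $\bm d_j$ and the subspaces spanned by their near neighbors. The neighborhoods depend on the metric, so we use a fixed point.

\begin{lem}\label{lem.fix}
For $0<\kappa\le1/4$ there is a matrix $\bm0\prec\M\preceq\Id$ with $\tr(\Id-\M)\le2\kappa p$ and the following property. Let $\bm e_j=\M^{1/2}\bm d_j/\|\M^{1/2}\bm d_j\|$ and $\mathcal N_i=\{j:|\bm e_i^T\bm e_j|>1/4\}$. Let $\bm P_i$ be the orthogonal projection onto ${\rm span}\{\bm e_j:j\in\mathcal N_i\}$. Then
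\[
\sum_j\bm e_j\bm e_j^T\preceq\kappa^{-1}\Id,\qquad\sum_i\bm P_i\preceq64\kappa^{-2}\Id,\qquad|\mathcal N_i|\le16/\kappa .
\]
\end{lem}
\begin{proof}
For $\bm H\succeq\Id$, define the $\bm e_j$ using $\M=\bm H^{-1}$. Let $\bm\Pi_A$ be the orthogonal projection onto ${\rm span}\{\bm e_j:j\in A\}$. Let $\mathcal N_i(u)=\{j:|\bm e_i^T\bm e_j|>u\}$, with $u$ uniform on $[1/8,1/4]$. Put
\[
\Gamma=64\max\Big\{\kappa^{-1},\ \max_j\sum_i(\bm e_i^T\bm e_j)^2\Big\},\qquad
\bm Q=\kappa\sum_j\bm\Pi_{\{j\}}+\frac\kappa\Gamma\sum_i\E_u\bm\Pi_{\mathcal N_i(u)}=:\sum_Am_A\bm\Pi_A .
\]
Each coefficient $m_A\ge0$ is continuous in $\bm H$, because the set of $u$ with $\mathcal N_i(u)=A$ is an interval with continuous endpoints. Each $j$ lies in at most $\Gamma$ of the sets $\mathcal N_i(u)$. Hence $\sum_{A\ni j}m_A\le2\kappa\le1/2$.

Let $\bm D^A$ consist of the columns indexed by $A$, and consider the continuous map
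\[
\Psi(\bm H)=\Id+\bm H^{1/2}\bm Q\bm H^{1/2}=\Id+\sum_Am_A\bm D^A\big((\bm D^A)^T\bm H^{-1}\bm D^A\big)^{-1}(\bm D^A)^T .
\]
Let $R=2\|\Om\|^2$. If $\bm H\preceq R\bm D\bm D^T$, then $(\bm D^A)^T\bm H^{-1}\bm D^A\succeq R^{-1}\Id$. Consequently
\[
\Id\preceq\Psi(\bm H)\preceq\Id+\tfrac R2\bm D\bm D^T\preceq R\bm D\bm D^T.
\]
So $\Psi$ maps the nonempty compact convex set $\{\Id\preceq\bm H\preceq R\bm D\bm D^T\}$ into itself. By Brouwer's theorem it has a fixed point, and there $\bm Q=\Id-\M\preceq\Id$.

It follows that $\tr(\Id-\M)=\sum_Am_A|A|\le2\kappa p$ and $\kappa\sum_j\bm e_j\bm e_j^T\preceq\Id$. The latter gives $\Gamma=64/\kappa$ and $|\mathcal N_i|\le16/\kappa$. Finally $\bm P_i\preceq\bm\Pi_{\mathcal N_i(u)}$ for every $u$, so $\sum_i\bm P_i\preceq(\Gamma/\kappa)\Id$.
\end{proof}

Take $\kappa=\|\bm\beta\|^{1/2}$. We may assume that $\kappa$ is below a small absolute constant, since otherwise the theorem is trivial. Apply Lemma \ref{lem.fix} and set $v_j=\|\M^{1/2}\bm d_j\|$.

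\emph{Step 1: a good event.} We show that, with probability at least $1-C\kappa$,
\begin{align}
\sum_{i\in\cS'\setminus\{j\}}\|\bm P_i\bm P_j\|&\le1/33&&\text{for all }j\in\cS',\label{eq.e1}\\
\sum_{i\in\cS'}\|\bm P_i\bm e_j\|&\le4&&\text{for all }j,\label{eq.e2}\\
\sum_{i\in\cS':\,j\notin\mathcal N_i}|\bm e_i^T\bm e_j|&\le3/4&&\text{for all }j.\label{eq.e3}
\end{align}
Consider an array $z_{ij}\in[0,1]$ such that all row and column sums of $(z_{ij}^2)$ are at most $\Lambda$. Let $X_j=\sum_{i\in\cS'}z_{ij}$ and $V_j=\sum_i\beta_iz_{ij}^2\ge{\rm Var}\,X_j$. Cauchy--Schwarz and the Schur test give
\[
V_j\le\E X_j\le\kappa^2\sqrt\Lambda,\qquad\|\bm V\|\le\Lambda\kappa^2 .
\]
Bennett's inequality \cite{blm} gives $\PP\{X_j>\E X_j+u\}\le(eV_j/u)^u$ for $u>0$. We apply these facts to three arrays, reading $\Lambda$ from Lemma \ref{lem.fix}.
\begin{itemize}
\item Let $z_{ij}=\|\bm P_i\bm P_j\|1_{i\ne j}$. Since $z_{ij}^2\le\tr(\bm P_i\bm P_j)$, we can take $\Lambda=2^{10}\kappa^{-3}$. Then $\E X_j\le32\sqrt\kappa\le1/66$. The variable $X_j$ is independent of the event $j\in\cS'$. By Chebyshev's inequality, \eqref{eq.e1} fails with probability at most $C\sum_j\beta_jV_j\le C\Lambda\kappa^4\le C\kappa$.
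\item Let $z_{ij}=\|\bm P_i\bm e_j\|$ and $\Lambda=64\kappa^{-2}$. Then $\E X_j\le8\kappa\le1$. With $u=3$, \eqref{eq.e2} fails with probability at most $C\sum_jV_j^3\le C\kappa\Lambda^2\kappa^4\le C\kappa$.
\item Let $z_{ij}=4|\bm e_i^T\bm e_j|1_{j\notin\mathcal N_i}$ and $\Lambda=16/\kappa$. Then $\E X_j\le1$. With $u=2$, \eqref{eq.e3} fails with probability at most $C\sum_jV_j^2\le C\kappa^2$.
\end{itemize}
On the good event, \eqref{eq.e1}--\eqref{eq.e3} also hold with $\cS$ in place of $\cS'$.

\emph{Step 2: a certificate.} Fix $\bm x$ in the good event. We seek $\bm y_i\in{\rm range}(\bm P_i)$, for $i\in\cS$, such that
\[
\bm y_i=s_i\bm e_i-\sum_{j\in\cS\setminus\{i\}}\bm P_i\bm y_j .
\]
By \eqref{eq.e1}, the right side is a contraction with factor $1/33$ for the norm $\max_i\|\bm y_i\|$. So a solution exists, and it satisfies $\|\bm y_i\|\le33/32$ and $\|\bm y_i-s_i\bm e_i\|\le1/32$.

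The vector $\bm y_*=\sum_{i\in\cS}\bm y_i$ satisfies $\bm P_i\bm y_*=s_i\bm e_i$ for $i\in\cS$. Hence $\|\bm y_*\|^2=\sum_is_i\bm y_i^T\bm e_i\le2|\cS|$. Let $A=\bigcup_{i\in\cS}\mathcal N_i$. For $j\in\mathcal N_i$ with $i\in\cS$, we have $\bm e_j^T\bm y_*=s_i\bm e_j^T\bm e_i$. Thus $\bm e_i^T\bm y_*=s_i$ on $\cS$, and $|\bm e_j^T\bm y_*|\le1$ on $A$. For $j\notin A$, \eqref{eq.e2} and \eqref{eq.e3} give
\[
|\bm e_j^T\bm y_*|\le\tfrac34+\tfrac4{32}=\tfrac78 .
\]

\emph{Step 3: the statistical dimension.} Let $\g'=(\Id-\bm\Pi_A)\g$, $t=8\max_j|\bm e_j^T\g'|$ and $\bm z=t\bm y_*+\g'$. Since $\bm e_j^T\g'=0$ on $A$, we have $\bm e_i^T\bm z=ts_i$ on $\cS$ and $|\bm e_j^T\bm z|\le t$ for all $j$. Hence $\M^{1/2}\bm z\in t\,\partial f_{\bm v}(\bm x)\subseteq\cD^\circ$. Moreover,
\[
\|\g-\M^{1/2}\bm z\|\le\|(\Id-\M^{1/2})\g\|+\|\bm\Pi_A\g\|+t\|\bm y_*\| .
\]
We have $(\Id-\M^{1/2})^2\preceq\Id-\M$ and $\E t^2\le C\log2p$. On the good event, therefore,
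\[
\delta(\cD)\le C\big(\kappa p+|\cS|/\kappa+|\cS|\log2p\big).
\]
Off the good event, $\delta(\cD)\le p$. Since $\E|\cS|\le\sqrt p\,\kappa^2$, averaging gives $\db(\bm v)\le C\kappa p$.\hfill$\square$

\subsection{Proofs of Theorem \ref{thm.lower} and Corollary \ref{cor.law}}\label{app.lower}
Replacing $\bm x$ by $-\bm x$ if necessary, assume $\PP\{s_i=1\}=q$. Let $K=\lfloor p/b\rfloor$ and $\epsilon>0$. Take $\Om$ block diagonal, with $K$ blocks $\bm1\bm1^T+\epsilon\Id_b$ and an identity block on the remaining coordinates. Fix any weights, and number the $K$ blocks so that their total weights satisfy $V_1\ge\dots\ge V_K$.

Call block $j$ \emph{bad} if its indices with $s_i=1$ carry weight at least $(\frac12+\frac1{4b})V_j$. The probability that exactly $(b+1)/2$ of its signs equal $1$ is
\[
\binom b{(b+1)/2}q^{(b+1)/2}(1-q)^{(b-1)/2}\ge\frac qb\,e^{-(b-1)J}.
\]
Given this event, the weight of those indices has mean $(\frac12+\frac1{2b})V_j$ and is at most $V_j$. The block is therefore bad with conditional probability at least $1/(2b)$. So the blocks are bad independently, each with probability at least $\pi_b$.

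Let $j^*$ be the first bad block. Let $\bm\Pi$ be the orthogonal projection onto the vectors that are supported on blocks $j^*,\dots,K$ and sum to zero on each block. If no block is bad, let $\bm\Pi=\bm0$.

Suppose that $j^*$ exists, and consider a subgradient $\bm z=\Om^T\bm u$ as in \eqref{eq.sub}. Its restriction to block $j$ is $(\bm1^T\bm u^{(j)})\bm1+\epsilon\bm u^{(j)}$. Badness gives $\bm1^T\bm u^{(j^*)}\ge V_{j^*}/(2b)$, so $\|\bm z\|\ge V_{j^*}/(2b)$. On the other hand, $\|\bm\Pi\bm z\|\le\epsilon\sqrt K\,V_{j^*}$. Thus, in all cases,
\[
\|\bm\Pi\bm z\|\le\epsilon'\|\bm z\|\quad\text{for all }\bm z\in\cD^\circ,\qquad\epsilon':=2\epsilon b\sqrt K .
\]
Taking $\bm z=\mathcal P_{\cD^\circ}(\g)$ gives ${\rm dist}(\g,\cD^\circ)\ge\|\bm\Pi\g\|-\epsilon'\|\g\|$. Hence $\delta(\cD)\ge\rank\bm\Pi-2\epsilon'p$, and
\[
\db(\bm v)\ge(b-1)\sum_{j=1}^K\big(1-(1-\pi_b)^j\big)-2\epsilon'p .
\]
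This holds for all $\bm v$, so letting $\epsilon\to0$ proves the first inequality in \eqref{eq.lower}. The second follows from $K\ge p/b-1$ and $\sum_{j\ge1}(1-\pi_b)^j\le1/\pi_b$.\hfill$\square$

\medskip
We now prove Corollary \ref{cor.law}. Note that $\beta/2\le q\le\beta$.

(a) If $\beta\sqrt p\to0$, apply Theorem \ref{thm.sparse}. Otherwise $\beta^2p$ is bounded below by a positive constant along a subsequence. For $b=3$ we have $\pi_3\ge\beta^2/36$, so the sum in \eqref{eq.lower} is at least a constant multiple of $p$ along that subsequence.

(b) Here $J=(\frac12+o(1))\log(1/\beta)\to\infty$. Fix a small $\epsilon>0$ and apply Theorem \ref{thm.weights} with $\zeta=(\log p)/(1-3\epsilon)$. For large $p$ we have $w_i=J<\zeta$, so $R_{\Om}(\bm w/\zeta)=pJ/\zeta$ for every invertible $\Om$. The last term of \eqref{eq.weights} is $O(p^{1-\epsilon})$. Letting $\epsilon\to0$ gives the lower bound on the saving.

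For the upper bound we may pass to a subsequence along which $a\to a_0<1/2$. If $a_0=0$, let $b$ be the largest odd integer not exceeding $(1-\epsilon)(\log p)/J$. Then $b\to\infty$, $b=O(\log p)$ and $b/\pi_b\le p^{1-\epsilon+o(1)}$. So \eqref{eq.lower} gives
\[
p-\Delta_p\le(1+o(1))\frac{pJ}{(1-\epsilon)\log p},
\]
and $\epsilon$ is arbitrary. If $a_0>0$, let $L\ge2$ be the largest integer strictly below $1/a_0$, and take $b=2L-1$. Then $1/\pi_b=O(\beta^{-L})=o(p)$ and $1/b\le a_0/(2-3a_0)$.

(c) The lower bound is \eqref{eq.simple}. The upper bound follows as in the case $a_0=0$.\hfill$\square$

\subsection{Proof of Proposition \ref{prop.ex}}\label{app.ex}
(a) The functions $\clip_a(Z)/Z$ are nonincreasing in $|Z|$. Chebyshev's association inequality under the probability measure $Z^2\,d\PP$ gives
\[
k(a,b)\ge\E[Z\clip_a(Z)]\,\E[Z\clip_b(Z)]=\erf(a/\sqrt2)\erf(b/\sqrt2).
\]
Also $\PP\{i,j\notin\cS\}\ge\alpha_i\alpha_j$. Thus $F(t)$ is at least $\rho^2$ times the numerator in \eqref{eq.old}.

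(b) Let $t$ attain $\psi(\beta)$, let $\tau=\max_iP_{ii}$, and fix $\theta\in(0,1)$. Choose $c>0$ with $\tau=o(c)$ and $c=o(1/\log p)$. Apply Theorem \ref{thm.main}, whose proof does not use the rank of $\Om$, with $v_i=t$, $\theta_i=\theta$, $c_i=c$ and $\bm B=\bm O$.

Since $(\Id-\bm P)\Om=(\Id-\bm P)\bm O$, we have $|\om_i^T\h|\le\sqrt\tau\|\Om\h\|+\|\h\|$. By Cauchy--Schwarz, $c(\om_i^T\h)^2\le(\tau+c)\h^T\M^{-1}\h$ for all $\h$, so $cW_{ii}\le\tau+c$. As $\bm0\preceq c\bm W\preceq\Id$, we get $c^2\|\bm W_i\|^2\le\tau+c$. Also $\|\M\om_i\|^2\le W_{ii}$. Hence $\mu=0$ and $\nu^2=O(c)$, and the last term of \eqref{eq.main} is $o(1)$.

The remaining terms equal $\E\|\M\bm r\|^2$, and
\[
\|\M\bm r\|\le\|\bm O\g-\bm\xi\|+\|\M\bm L^T\bm\xi\| .
\]
The $\xi_i$ are now independent, centered and bounded by $2t$. We have $\bm L^T=(\Om^T-\bm O^T)\bm P$ and $\|\M\Om^T\|\le c^{-1/2}$. Therefore
\[
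\E\|\M\bm L^T\bm\xi\|^2\le(1+c^{-1/2})^2\,4t^2\tau p=o(p).
\]
Finally, $\E\|\bm O\g-\bm\xi\|^2\le p[\psi(\beta)+\theta(1+4t^2)]$. Let $p\to\infty$ and then $\theta\to0$.\hfill$\square$

\end{document}
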